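# Integrality and integrality gaps of the relaxations of the mixed postman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed postman problem asks for a cheapest closed walk through all edges and arcs of a mixed graph with nonnegative costs. We prove that its flow relaxation with odd-cut constraints has integrality gap at most 1.392. This gives a deterministic polynomial time 1.392-approximation algorithm, which also applies to the windy postman problem. On half-integral points of this relaxation the worst ratio is exactly 6/5. Without odd-cut constraints the worst gap is $1+\Theta(1/\lambda)$, where $\lambda$ is the least size of an odd cut, and no polynomial time algorithm achieves a better order unless P = NP. We also prove that deciding whether either relaxation is integral is coNP-complete.

*Mathematics Subject Classification:* 05C45, 68W25, 90C35.
*Keywords and phrases:* approximation algorithm, integrality gap, linear programming relaxation, mixed graph, postman problem.

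## 1 Introduction

A postman tour of a street network is a closed walk that covers every street and respects the one-way signs. A cheapest tour can be found in polynomial time if all streets are one-way, if all are two-way, or if all degrees are even [2]. The general case, called the *mixed postman problem*, is NP-hard [12]. In the related *windy postman problem*, the cost of a two-way street depends on the direction of travel.

Frederickson gave a 5/3-approximation algorithm for the mixed problem [4], and Win gave a 2-approximation algorithm for the windy problem [17]. In 1999, Raghavachari and Veerasamy obtained the ratio 3/2 for both [13, 14]. We know of no published improvement.

Zaragoza Martínez [18] proved that the two standard linear programming relaxations of the mixed problem are equivalent, and closed his paper with three questions. When is the flow relaxation integral? When does it become integral after the odd-cut constraints are added? Can the structure of these polyhedra lead to a primal-dual approximation algorithm? On the second question, series-parallel graphs are known to give integral polyhedra [19].

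We approach the third question by rounding rather than by a primal-dual method. Our main result is that every point of the odd-cut relaxation can be rounded with a loss of a factor at most 1.392 (Theorem 4.2.1). This improves the ratio 3/2 for both problems (Corollary 4.2.2). For half-integral points the best factor is 6/5 (Theorems 4.2.3 and 4.3.1).

For the flow relaxation we prove that the gap is at most $1+4/\lambda$ when every odd cut has size at least $\lambda$ (Theorem 4.1.1). The theorem of Edmonds and Johnson on even graphs is the case $\lambda=\infty$. The order $1/\lambda$ is best possible for both relaxations (Theorem 4.3.1) and, unless P = NP, for every polynomial time algorithm (Theorem 4.3.2). Finally, we show that the first two questions are coNP-complete, so neither has a good characterization unless NP = coNP (Theorem 5.1).

The classical algorithms correct the odd degrees with a $T$-join. Each arc of the join must then carry two units of flow, and supplying these may double the flow everywhere. We instead spread the correction over a real flow with small values. From this flow we build an integral circulation, and then adjust that circulation modulo 4.

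The existence of such small flows belongs to the theory of modular orientations, developed by Thomassen [15], by Lovász, Thomassen, Wu and Zhang [10], and recently by Jafari [7]. Section 3.3 proves the algorithmic form that we need.

## 2 Preliminaries

Throughout, $M=(V,E,A)$ is a strongly connected mixed graph with edge set $E$ and arc set $A$. The elements of $L=E\cup A$ are called *links*. Parallel links are allowed and loops are not. Every link has a reference direction, which for an arc is its own direction. For an edge $e$, we write $e^+$ for the reference direction and $e^-$ for the opposite one.

For $S\subseteq V$, let $\delta(S)$ be the set of links with exactly one end in $S$, and let $d(S)=|\delta(S)|$. Let $T$ be the set of vertices of odd degree. The cut $\delta(S)$ is *odd* if $d(S)$ is odd, or equivalently if $|S\cap T|$ is odd. We write $\lambda(M)$ for the least size of an odd cut, with $\lambda(M)=\infty$ if $T=\emptyset$. As usual, $u(F)=\sum_{e\in F}u_e$, and $\chi^F$ is the characteristic vector of $F$.

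The *boundary* $\partial u\in\mathbb R^V$ of $u\in\mathbb R^L$ gives the outflow minus the inflow at each vertex. A *circulation* is a vector with zero boundary, and its entries may be negative. For real vectors, $u\equiv u'\pmod p$ means that $(u-u')/p$ is integral.

A *parity flow* is a vector $q\in\mathbb R^L$ with
$$\partial q\equiv\chi^T\pmod 2.$$
The all-ones vector $\mathbf 1$ is a parity flow, and the 0/1 parity flows are the characteristic vectors of the *$T$-joins*. Adding an even integer to an entry preserves the congruence. Hence we may always assume $|q_e|\le1$ without increasing any $|q_e|$.

Suppose that $\partial u$ is integral. By total unimodularity, $u$ is a convex combination of at most $|L|+1$ integral vectors $u'$ with $\partial u'=\partial u$ and $\lfloor u\rfloor\le u'\le\lceil u\rceil$. For rational $u$, such a combination can be found in polynomial time. We call the corresponding random vector a *rounding* of $u$. Its mean is $u$, so the distribution of $u'_e$ depends only on $u_e$.

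Each random construction below uses a bounded number of roundings and coin tosses. Therefore all its outcomes can be listed in deterministic polynomial time.

## 3 Relaxations and rounding

### 3.1 The two relaxations

A postman tour is recorded by the vector $x$, indexed by $A\cup E^+\cup E^-$, that counts its traversals. We allow any nonnegative rational cost vector $c$ on this index set. The mixed problem is the case $c_{e^+}=c_{e^-}$, and the windy problem is the case $A=\emptyset$.

We use the coordinates $x=(f,y)$, where
$$f_e=x_{e^+}-x_{e^-},\qquad y_e=x_{e^+}+x_{e^-}$$
for an edge, and $f_e=y_e=x_e$ for an arc. The *flow relaxation* $\mathcal Q(M)$ of Kappauf and Koehler [8] is given by
$$\partial f=0,\qquad y_e\ge\max\{1,|f_e|\}\ \ (e\in L),\qquad y_e=f_e\ \ (e\in A).\tag{1}$$
The *odd-cut relaxation* $\mathcal O(M)$ has the additional constraints
$$y(\delta(S))\ge d(S)+1\quad\text{for every odd cut }\delta(S).\tag{2}$$
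These polyhedra are called $\mathcal Q^1_{MPT}(M)$ and $\mathcal O^1_{MPT}(M)$ in [18]. In both, the points with $x$ integral are exactly the vectors of postman tours. Thus each is integral if and only if it equals the convex hull $\mathcal P(M)$ of these vectors. The constraints (2) can be separated in polynomial time [11], so we can optimize over $\mathcal O(M)$ by the ellipsoid method (see [6]).

We call $x$ *$\rho$-roundable* if there is a random postman tour whose expected vector is at most $\rho x$ in every coordinate of $A\cup E^+\cup E^-$. For every $c\ge0$, the cheapest outcome then costs at most $\rho\,c^\top x$.

### 3.2 Rounding circulations

Define
$$N(t)=1+\big||t|-1\big|.$$
Thus $N(t)=|t|$ for $|t|\ge1$, and $N(t)=2-|t|$ otherwise.

**Lemma 3.2.1** *Let $x=(f,y)\in\mathcal Q(M)$. Let $g$ be a random circulation that is always at least 1 on every arc. If $\mathbb E\,g=\rho f$, and $\mathbb E\,N(g_e)\le\rho y_e$ for every edge $e$, then $x$ is $\rho$-roundable.*

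*Proof:* Let $g'$ be a rounding of $g$. Traverse each link $|g'_e|$ times in the direction given by the sign of $g'_e$, and traverse each edge with $g'_e=0$ once in each direction. These traversals are balanced at every vertex and cover $M$, so they form a postman tour. Its coordinates are $(g',N(g'))$.

Since $N$ is affine between consecutive integers, $\mathbb E\,N(g'_e)=\mathbb E\,N(g_e)$. The expected number of traversals of $e^\pm$ is therefore
$$\tfrac12\big(\mathbb E\,N(g_e)\pm\rho f_e\big)\le\rho x_{e^\pm}.$$
For an arc $e$ it is $\rho x_e$. □

The next lemma is a version of Tutte's passage from modular flows to integer flows [16] in which the mean is prescribed.

**Lemma 3.2.2** *Let $\psi$ be a circulation, let $p>0$, and let $\partial\theta\equiv0\pmod p$. There is a random circulation $R_p(\psi,\theta)$ with mean $\psi$ whose entry on each link $e$ is either the largest element of $\theta_e+p\mathbb Z$ that is at most $\psi_e$, or the smallest that is at least $\psi_e$.*

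*Proof:* The vector $(\psi-\theta)/p$ has integral boundary. Take a rounding $u$ of it and return $\theta+pu$. □

In particular, if $\theta_e+p\mathbb Z$ meets an interval $[t,\psi_e]$, then the entry on $e$ is always at least $t$.

### 3.3 Small parity flows

Jafari [7, Section 3], building on a lemma of Alon, Bucić and Davies, showed that a graph with $k$ disjoint spanning trees realizes every compatible boundary modulo 2 with flow values at most $1/k$. He also gives a proof by a weighted exchange argument, and leaves efficient computation open. Our argument is of the same kind. It runs in polynomial time because we may pass to a subgraph on which the weights have polynomial range.

In the next two lemmas, $\eta\in(0,\frac12]$ is a fixed rational, $k$ is a positive integer, and all edges have reference directions.

**Lemma 3.3.1** *Let $H$ be a loopless multigraph with $n$ vertices and at least $kn$ edges. Then $H$ has a connected subgraph $(U,F)$ with $|U|\ge2$ and the following property. For every $\gamma\in\mathbb Q^U$ with $\gamma(U)\in2\mathbb Z$, there is $q\in\mathbb Q^F$ with*
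$$\partial q\equiv\gamma\pmod2,\qquad |q_e|\le(1+3\eta)/k\quad(e\in F).$$
*Both the subgraph and $q$ can be found in polynomial time.*

*Proof:* Keep exactly $kn$ edges. Given positive conductances $w$, let $\Omega_e$ be the effective resistance between the ends of $e$, and put $\ell_e=w_e\Omega_e$. Give each maximal forest $B$ the weight $\prod_{e\in B}w_e$. By Kirchhoff's theorem, $\ell_e$ is the fraction of the total weight carried by the forests that contain $e$.

Let $j=\lceil\eta^{-2}\ln(2k+1)\rceil+1$ and $\mu=(1-\eta)^j$. Start with $w=\mathbf 1$. While some edge has $\ell_e>(1+2\eta)/k$, multiply $w_e$ by $1-\eta$ if $w_e>\mu$, and delete $e$ if $w_e=\mu$. This takes at most $kn(j+1)$ steps.

We claim that some edge survives. Let $\kappa$ be the current number of components, and consider
$$\Phi=\mu^{\kappa}\sum_B\prod_{e\in B}w_e,$$
where $B$ ranges over the maximal forests. A forest is determined by choosing at most one parent edge at each vertex. Hence initially $\Phi\le\prod_v(\deg v+1)\le(2k+1)^n$.

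Deleting a bridge of conductance $\mu$ leaves $\Phi$ unchanged, and deleting any other edge decreases it. Reducing a conductance multiplies $\Phi$ by $1-\eta\ell_e\le\exp(-\eta(1+2\eta)/k)$. If every edge were deleted, there would have been $knj$ reductions, and so
$$\exp\big(-\eta(1+\eta)jn\big)\le\mu^n\le(2k+1)^n\exp\big(-\eta(1+2\eta)jn\big).$$
This gives $\eta^2j\le\ln(2k+1)$, a contradiction.

Let $(U,F)$ be a final component that has an edge, and let $\Lambda$ be its weighted Laplacian. Given $\gamma$, process a spanning tree from the leaves to obtain a flow with values in $[-1,1]$ and boundary $b\equiv\gamma\pmod2$. The congruence at the root holds because $\gamma(U)$ is even. Since the electrical flow minimizes energy,
$$\mathcal E(b):=b^\top\Lambda^+b\le n/\mu.$$

Let $\pi=\Lambda^+b$. For $e$ directed from $u$ to $v$, put $q_e=w_e(\pi_u-\pi_v)$, so that $\partial q=b$. If $|q_e|>(1+3\eta)/k$, replace $b$ by $b-2\,\mathrm{sign}(q_e)(\chi^{\{u\}}-\chi^{\{v\}})$ and recompute $q$. The congruence is preserved, and $\mathcal E$ changes by
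$$-4|\pi_u-\pi_v|+4\Omega_e=-\frac4{w_e}\big(|q_e|-\ell_e\big)\le-\frac{4\eta}k.$$
Since $\mathcal E\ge0$, we stop after at most $kn/(4\eta\mu)$ steps. This is polynomial because $1/\mu=(2k+1)^{O(1/\eta)}$. □

As is customary for modular orientations (see [10]), we use splitting off to restrict the connectivity assumption to odd cuts. We need a theorem of Lovász [9]. If all degrees of a multigraph are even and $v$ is a vertex, then the edges at $v$ can be paired so that replacing each pair $uv,vw$ by an edge $uw$ preserves the local edge-connectivity between any two other vertices. Such a pairing can be found by maximum flow computations.

**Lemma 3.3.2** *Let $H$ be a multigraph with all degrees even, and let $W\subseteq V(H)$. Suppose that $d_H(S)\ge2k$ whenever $|S\cap W|$ is odd. Then one can find in polynomial time a vector $q$ with $\partial q\equiv\chi^W\pmod2$ and $|q_e|\le(1+3\eta)/k$ for all $e$.*

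*Proof:* Call two vertices equivalent if they are equal or joined by $2k$ edge-disjoint paths. We first show that the cut hypothesis holds if and only if every class contains an even number of vertices of $W$.

If every class does, then a set $S$ with $|S\cap W|$ odd splits a class, so $d_H(S)\ge2k$. Conversely, delete the edges of value less than $2k$ from a Gomory–Hu tree [5]. The components are the classes. The complement of a class is a disjoint union of shores of cuts of size less than $2k$. By hypothesis each such shore meets $W$ in an even number of vertices, and so does $V(H)$. Hence the class does too.

We now use induction on $|V(H)|$. Loops receive the value 0 and are removed. The case of one vertex is trivial.

If some vertex $v$ is not in $W$, split it off by Lovász's theorem. The classes of the other vertices do not change, so induction applies. Send the flow of each new edge along the two edges that it replaced.

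If $W=V(H)$, every degree is at least $2k$, and Lemma 3.3.1 gives a subgraph $(U,F)$. Contract $U$ to one vertex, which belongs to the new set $W$ exactly when $|U|$ is odd. The hypotheses are inherited, so induction gives a flow $q'$. Extend it by zero to the edges inside $U$. The restriction $\gamma$ of $\chi^W-\partial q'$ to $U$ has even integral sum. Adding the flow on $F$ given by Lemma 3.3.1 completes $q$.

There are fewer than $|V(H)|$ levels of recursion. Each multiplies a common denominator of the entries by a number with polynomially many bits, so the total time is polynomial. □

**Theorem 3.3.3** *Let $r\in\mathbb R_+^L$ satisfy $r(\delta(S))\ge2$ for every odd cut of $M$. Then there is a parity flow $q$ with $|q_e|\le r_e$ for all $e$. For rational $r$ and fixed $\varepsilon>0$, a parity flow with $|q_e|\le(1+\varepsilon)r_e$ can be found in polynomial time.*

*Proof:* We may assume that $r_e\le2$ for all $e$, and that $\varepsilon\le1$ is rational. Put $\eta=\varepsilon/7$ and $k=\lceil|L|/\eta\rceil$. Replace each link $e$ by $2\lfloor(1+\eta)kr_e/2\rfloor$ parallel edges. All degrees are now even. Every set $S$ with $|S\cap T|$ odd has degree at least $2(1+\eta)k-2|L|\ge2k$.

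Apply Lemma 3.3.2 with $W=T$, and add up the values on the copies of each link. The result is a parity flow with
$$|q_e|\le(1+\eta)(1+3\eta)r_e\le(1+\varepsilon)r_e.$$
The parity flows form a closed set, so the first assertion follows by letting $\varepsilon\to0$. □

## 4 Integrality gaps

When rounding a point $(f,y)$, we choose the reference directions of the edges so that $f\ge0$.

### 4.1 The flow relaxation

**Theorem 4.1.1** *Let $\lambda=\lambda(M)$. Every point of $\mathcal Q(M)$ is $(1+4/\lambda)$-roundable. For fixed $\varepsilon>0$, a postman tour of cost at most $1+(4+\varepsilon)/\lambda$ times the optimum over $\mathcal Q(M)$ can be found in polynomial time.*

*Proof:* Let $(f,y)\in\mathcal Q(M)$ and $t=2/\lambda$. Theorem 3.3.3 gives a parity flow $q$ with $|q_e|\le\min\{1,t\}$. Let $f'$ be a rounding of $f$, and put
$$\theta=\mathbf 1+q+tf',\qquad g=R_2\big((1+2t)f',\theta\big).$$
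This is defined because $\mathbf 1$ and $q$ are both parity flows. The mean of $g$ is $(1+2t)f$.

Fix $f'$. If $f'_e\ge1$, as is the case for every arc, then $1\le\theta_e\le(1+2t)f'_e$. Hence $g_e\ge1$, and $N(g_e)$ has mean $(1+2t)f'_e$. If $f'_e=0$, then $g_e=q_e\pm1$, so $N(g_e)=1+|q_e|\le1+t$. Averaging over $f'$ gives
$$\mathbb E\,N(g_e)\le(1+2t)\,\mathbb E\max\{1,f'_e\}=(1+2t)\max\{1,f_e\}\le(1+2t)y_e.$$
Now apply Lemma 3.2.1. For the algorithm, take $t=(2+\varepsilon/2)/\lambda$. □

For $\lambda=\infty$ this recovers the exactness of $\mathcal Q(M)$ on even graphs [2, 17]. By [18, Theorem 4.1.1], the same bound holds for the gap of the second relaxation of the mixed problem studied there.

### 4.2 The odd-cut relaxation

We now prove our main result.

**Theorem 4.2.1** *Every point of $\mathcal O(M)$ is $1.392$-roundable. For a rational point, the outcomes of the random tour can be listed in polynomial time.*

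*Proof:* Let $(f,y)\in\mathcal O(M)$ and $\rho=1.392$. By (2), the vector $r=2(y-\mathbf 1)$ satisfies the hypothesis of Theorem 3.3.3. Compute a parity flow $q$ with
$$|q_e|\le\min\{1,\ 2.04\,(y_e-1)\}.\tag{3}$$
Put
$$\varphi=\tfrac{36}{49}\rho f,\qquad a=2\varphi+q,\qquad b=2\varphi-q.$$
Call a link *heavy* if $a_e\ge2$ and $b_e\ge2$. Since $\varphi\ge1.02f$, and $y_e=f_e$ on arcs, (3) shows that every arc is heavy.

*The first circulation.* The boundaries $\partial a=\partial q$ and $\partial b=-\partial q$ are integral. Let $\alpha$ and $\beta$ be independent roundings of $a$ and $b$. Then $z=\alpha+\beta$ is an integral circulation with mean $4\varphi$. Let $h$ be a rounding of $\frac25z$, let $\sigma=\pm1$ be an independent uniform sign, and put
$$\theta=2\cdot\mathbf 1+\sigma(\alpha-\beta)+h.$$
We have $\partial\theta=2(\partial\mathbf 1+\sigma\partial q)\equiv0\pmod4$. Hence we may define
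$$g'=\tfrac13R_4(z,\theta),$$
a random circulation with mean $\frac43\varphi$.

We claim that $g'_e\ge1$ on every heavy link. Here $\alpha_e,\beta_e\ge2$, and there are three possibilities.

- If $z_e=4$, then $\alpha_e=\beta_e$ and $h_e\in\{1,2\}$, so $\theta_e\in\{3,4\}$.
- If $z_e=5$, then $|\alpha_e-\beta_e|=1$ and $h_e=2$, so $\theta_e\in\{3,5\}$.
- If $z_e\ge6$, then $[3,z_e]$ contains every integer residue modulo 4.

In each case $\theta_e+4\mathbb Z$ meets $[3,z_e]$, which proves the claim.

*The second circulation.* Let $q'$ be a rounding of $q$, and put
$$g''=R_2(2\varphi,\mathbf 1+q').$$
If $2\varphi_e\ge2$, then $g''_e\ge1$. This applies to every heavy link. Given $q'$, the mean of $N(g''_e)$ is $\max\{1,2\varphi_e\}$ if $q'_e=0$, and $\max\{2,2\varphi_e\}$ otherwise. The second event has probability $|q_e|$. Therefore
$$\mathbb E\,N(g''_e)\le\max\{2,2\varphi_e\},\qquad \mathbb E\,N(g''_e)\le\max\{1,2\varphi_e\}+|q_e|.\tag{4}$$

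*The mixture.* Let $g=g'$ with probability $\frac{23}{24}$, and $g=g''$ otherwise. Then $\mathbb E\,g=\frac{49}{36}\varphi=\rho f$. On a heavy link we have $g_e\ge1$, so $\mathbb E\,N(g_e)=\rho f_e\le\rho y_e$. By Lemma 3.2.1, it remains to prove $\mathbb E\,N(g_e)\le\rho y_e$ for an edge $e$ that is not heavy. Fix such an edge and omit the subscript $e$.

Given $z$ and $\theta$, Lemma 3.2.2 determines the distribution of $g'$. The conditional mean of $3N(g')$ is as follows.

| | $\theta\equiv0$ | $\theta\equiv1$ | $\theta\equiv2$ | $\theta\equiv3$ |
|---|---|---|---|---|
| $z=0$ | 6 | 4.5 | 4 | 4.5 |
| $z=1$ | 5.5 | 5 | 4 | 4 |
| $z=2$ | 5 | 5 | 4 | 3.5 |
| $z=3$ | 4.5 | 5 | 4.5 | 3 |
| $z=4$ | 4 | 5 | 5 | 4 |
| $z=5$ | 5 | 5 | 5.5 | 5 |

For example, if $z=2$ and $\theta\equiv3\pmod 4$, then $3g'$ is $3$ with probability $\frac34$ and $-1$ with probability $\frac14$. The entry is $\frac34\cdot3+\frac14\cdot5=3.5$. For $z\ge6$ the mean is $z$. Negating both $z$ and $\theta$ does not change it.

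Let $K(\alpha,\beta)$ be the mean of $3N(g')$ given $\alpha$ and $\beta$. Then $K(\alpha,\beta)=K(\beta,\alpha)=K(-\alpha,-\beta)$. Averaging the table over $h$ and $\sigma$ gives
$$\begin{aligned}
K(0,0)&=K(2,2)=4,\qquad K(3,2)=5,\\
K(1,0)&=\tfrac35\cdot4.5+\tfrac25\cdot4.75=4.6,\\
K(1,1)&=\tfrac15\cdot4+\tfrac45\cdot3.5=3.6,\\
K(2,1)&=\tfrac45\cdot4.5+\tfrac15\cdot4=4.4.
\end{aligned}\tag{5}$$
In all cases $K(\alpha,\beta)\le\max\{6,|\alpha+\beta|\}$.

By symmetry assume $a\ge b$. Then $a\ge0$, $b<2$ and $a-b=2|q|$. One of the following three cases applies.

**Case 1:** $b\le i\le a$ for some $i\in\{0,1,2\}$. Then $\beta\le i\le\alpha$. We claim that $K(\alpha,\beta)\le4+\alpha-\beta$. If $\alpha-\beta\le1$, this follows from (5). If $\alpha-\beta\ge2$, it follows from the general bound on $K$, since $\alpha\ge0$ and $\beta\le2$ imply $|\alpha+\beta|\le4+\alpha-\beta$. Hence
$$\mathbb E\,N(g')\le\tfrac43\big(1+\tfrac12|q|\big).$$
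Also $2\varphi=b+|q|<2+|q|$, so (4) gives $\mathbb E\,N(g'')\le2+|q|$. By (3),
$$\mathbb E\,N(g)\le\tfrac{49}{36}\big(1+\tfrac12|q|\big)\le\tfrac{49}{36}\cdot1.02\,y\le\rho y.$$

**Case 2:** $a,b\in[0,1]$. Put $t=2\varphi\in[0,1]$, and note that $|q|\le\frac12$. By (5) and the independence of $\alpha$ and $\beta$,
$$\mathbb E\,K=4+0.6(a+b)-1.6ab=4+1.2t-1.6t^2+1.6q^2\le4.225+0.8|q|.$$
Together with (4), this gives
$$\mathbb E\,N(g)\le\tfrac{23}{72}\big(4.225+0.8|q|\big)+\tfrac1{24}\big(1+|q|\big)\le1.3914+0.3|q|.$$

**Case 3:** $a,b\in[1,2]$. Put $t=2-2\varphi\in[0,1]$. Again $|q|\le\frac12$, and
$$\mathbb E\,K=4+0.4(4-a-b)-1.2(2-a)(2-b)=4+0.8t-1.2t^2+1.2q^2.$$
By (4), $\mathbb E\,N(g'')\le2-t+|q|$. Therefore
$$\mathbb E\,N(g)\le\tfrac{49}{36}+\tfrac{77}{360}t-\tfrac{23}{60}t^2+0.3|q|\le1.3910+0.3|q|.$$

In Cases 2 and 3, (3) gives $\mathbb E\,N(g)\le\rho+0.612(y-1)\le\rho y$, as required. The construction uses a bounded number of roundings, so its outcomes can be listed in polynomial time. □

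**Corollary 4.2.2** *The mixed and windy postman problems with nonnegative costs have a deterministic polynomial time $1.392$-approximation algorithm.*

*Proof:* Apply Theorem 4.2.1 to an optimal point of $\mathcal O(M)$ and return the cheapest outcome. □

The degree of the polynomial, which comes from Lemma 3.3.1, is very large. For half-integral points that lemma is not needed, and we obtain the best possible factor.

**Theorem 4.2.3** *Every half-integral point of $\mathcal O(M)$ is $\frac65$-roundable.*

*Proof:* By (2) and the description of the $T$-join polyhedron in [2], there is a random $T$-join $J$ with $\Pr[e\in J]\le y_e-1$ for every link $e$. Let $f'$ be a rounding of $f$, and put
$$g'=R_2\big(\tfrac43f,\ \mathbf 1+\chi^J\big),\qquad g''=R_1\big(f,\ f+\tfrac12(\mathbf 1+\chi^J+f')\big).$$
Let $g=g'$ with probability $\frac35$, and $g=g''$ otherwise. Then $\mathbb E\,g=\frac65f$.

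Both circulations are at least 1 on $e$ if $f_e\ge\frac32$, and also if $f_e=1$ and $e\notin J$. This covers every arc, since an arc with $f_e=1$ is never in $J$. It also gives $\mathbb E\,N(g_e)=\frac65f_e\le\frac65y_e$ when $f_e\ge\frac32$.

Now let $e$ be an edge with $f_e\le1$. Given $e\notin J$, the means of $N(g'_e)$ and $N(g''_e)$ are $1$ and $\frac32$ when $f_e\in\{0,\frac12\}$. They are $\frac43$ and $1$ when $f_e=1$. In both cases the mixture has mean $\frac65$. Given $e\in J$, both means are at most 2. Hence $\mathbb E\,N(g_e)\le\frac65+\frac45(y_e-1)\le\frac65y_e$, and Lemma 3.2.1 applies. □

### 4.3 Lower bounds

Our examples are built on $K_4$, a known obstruction to the integrality of the odd-cut relaxation (see [19]).

**Theorem 4.3.1** *For every odd $\lambda\ge3$ there is an instance of the mixed postman problem with $\lambda(M)=\lambda$ on which the gap of $\mathcal Q(M)$ is at least $1+2/(\lambda+1)$, and the gap of $\mathcal O(M)$ is at least $1+1/(\lambda+2)$. Both bounds are witnessed by half-integral points. In particular, the factor $\frac65$ in Theorem 4.2.3 is best possible.*

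*Proof:* Let $\lambda=2k+1$. Take the directed cycle $1,2,3,4$, and replace each arc by $k$ parallel arcs of cost 1. Add the edges $13$ and $24$, each of cost 2. The odd cuts are the four vertex cuts, and each has size $\lambda$.

Suppose that a tour has net flow $s$ from 3 to 1, and net flow $t$ from 4 to 2. The total flows on the four bundles of arcs have the form $p,\ p+s,\ p+s+t,\ p+t$. Each is at least $k$, so their sum is at least $4k+2|s|+2|t|$. The edges cost at least $2N(s)+2N(t)$. Since $|u|+N(u)\ge2$ for every $u$, the tour costs at least $4k+8$.

Put $(f_e,y_e)=(0,1)$ on both edges, and put 1 on every arc. This is a point of $\mathcal Q(M)$ of cost $4k+4$. Raising one arc of each bundle to $\frac32$ gives a point of $\mathcal O(M)$ of cost $4k+6$. □

**Theorem 4.3.2** *There is a constant $c_0>0$ with the following property. For every integer $k\ge1$, unless P = NP, no polynomial time algorithm approximates the mixed postman problem within $1+c_0/k$ on the mixed graphs in which every cut has at least $2k$ links.*

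*Proof:* The maximum independent set problem in cubic graphs is APX-hard [1]. Let $G$ be a simple cubic graph with $n$ vertices and independence number $\alpha(G)\ge n/4$.

For each edge $e=ij$ of $G$, create two vertices $(i,e)$ and $(j,e)$, and join them by an edge of cost 4. For each vertex $i$ of $G$, order its edges $e_1=ij_1$, $e_2=ij_2$, $e_3=ij_3$ cyclically. Add a *short* arc of cost 3 from $(j_t,e_t)$ to $(i,e_{t+1})$ for each $t$ modulo 3. These three arcs and three edges form a directed cycle $C_i$.

If $i$ and $j$ are adjacent, then $C_i$ and $C_j$ traverse their common edge in opposite directions. Every new vertex is the head of one short arc and the tail of one short arc. Finally, add $k$ copies of a directed cycle through all $3n$ vertices, made of new arcs of cost 6. Every cut now has at least $2k$ links, and $\chi^A$ is a circulation.

Traversing every arc once and every edge in both directions costs $B=(21+18k)n$. If $I$ is independent in $G$, adding the cycles $C_i$ with $i\in I$ to $\chi^A$ gives a tour of cost $B-3|I|$.

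Conversely, let a tour have net flow $f$, and put $h=f-\chi^A$. The tour costs at least
$$B+\sum_{e\in A}c_eh_e+4\sum_{e\in E}\big(N(h_e)-2\big).\tag{6}$$
Decompose $h$ into directed cycles that use each link in the direction of its sign. Discarding repeated copies of a cycle $C_i$ only lowers (6), so assume that there are none. The indices $i$ for which $C_i$ occurs form an independent set $I$.

Define the value of a cycle as the cost of its arcs minus 4 times its number of edges. Since $N(t)-2\ge-|t|$, the expression (6) is at least $B$ plus the sum of the values. Each $C_i$ has value $-3$.

Every other cycle has nonnegative value. To see this, consider its maximal subpaths that begin and end with an edge and alternate between edges and short arcs. Such a subpath lies in one $C_i$, so it has at most three edges and value at least $-6$. It is followed by a nonempty sequence of arcs before the next edge. By maximality this sequence is not a single short arc, so it costs at least 6.

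Thus the tour costs at least $B-3|I|$, and $I$ can be computed from it. Since $B\le39kn$, a tour within $1+c_0/k$ of the optimum gives
$$|I|\ge\alpha(G)-13c_0n\ge(1-52c_0)\,\alpha(G).$$
For a small enough absolute constant $c_0$, this implies P = NP. □

## 5 Integrality

One reduction deals with both relaxations.

**Theorem 5.1** *Deciding whether $\mathcal Q(M)$ is integral is coNP-complete, and so is deciding whether $\mathcal O(M)$ is integral. Both statements hold even for mixed graphs with exactly two edges and two vertices of odd degree.*

*Proof:* A fractional extreme point, with a set of tight constraints that determines it, certifies that a polyhedron is not integral. Membership in $\mathcal O(M)$ can be tested in polynomial time [11]. Hence both problems are in coNP.

Let $D$ be a digraph with distinct vertices $s,u_0,v_0,t$. It is NP-complete to decide whether $D$ has vertex-disjoint directed paths from $s$ to $u_0$ and from $v_0$ to $t$ [3]. Build a digraph $D'$ from $D$ in three steps.

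1. Add an arc $e^*$ from $u_0$ to $v_0$.
2. For every $w\notin\{s,t\}$, add arcs from $t$ to $w$ and from $w$ to $s$, at least one of each kind, so that the indegree of $w$ equals its outdegree.
3. Add arcs from $s$ to $t$ and from $t$ to $s$, at least one of each kind, so that the indegree of $s$ exceeds its outdegree by one.

A directed $s$–$t$ path through $e^*$ cannot use an arc added in step 2 or 3. Hence $D'$ has such a path if and only if $D$ has the two disjoint paths.

To obtain $M$, replace $e^*$ by four new vertices $u,v,p,r$ and the following links:

- two *connecting* arcs $u_0u$ and $vv_0$;
- four *main* arcs $up$, $rp$, $rv$ and $vu$;
- three parallel arcs from $p$ to $r$, and two parallel arcs from $u$ to $v$;
- the two edges $\{u,r\}$ and $\{p,v\}$.

Then $M$ is strongly connected. The new vertices have degree 6, and $T=\{s,t\}$. Since $\mathcal P(M)\subseteq\mathcal O(M)\subseteq\mathcal Q(M)$, it suffices to prove the following two claims.

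*If $D'$ has a directed $s$–$t$ path through $e^*$, then $\mathcal O(M)\ne\mathcal P(M)$.*

Give the value 2 to the connecting arcs and to the arcs of the path other than $e^*$. Give the value $\frac32$ to the main arcs and 1 to the remaining arcs. Put $(f_e,y_e)=(0,1)$ on both edges. This point $x$ satisfies (1). The capacities $y-\mathbf 1$ support an undirected unit flow from $s$ to $t$, which splits equally between the routes $u,v$ and $u,p,r,v$. The odd cuts are those that separate $s$ from $t$, so $x$ also satisfies (2).

Suppose that $x$ is a convex combination of tours, and let $x'$ be one of them. Every link with $y_e=1$ is traversed exactly once by $x'$. Conservation along the path then forces the value 2 on the arc $u_0u$.

A tour has even degree at each of $p$, $r$ and $u$. Hence $x'_{up}$, $x'_{rp}$ and $x'_{rv}$ have the same parity, and $x'_{vu}$ has the opposite parity. Conservation on the set $\{u,r\}$ gives
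$$x'_{vu}=x'_{up}+x'_{rp}+x'_{rv}-3.$$
If $x'_{vu}$ is odd, the other three values are at least 2, so $x'_{vu}\ge3$. Thus $x'_{vu}\ge2$ in every case. This contradicts $x_{vu}=\frac32$.

*If $\mathcal Q(M)$ is not integral, then $D'$ has a directed $s$–$t$ path through $e^*$.*

Let $(f,y)$ be a fractional extreme point. Then $y_e=\max\{1,|f_e|\}$ for all $e$. The set $F=\{e\in L:|f_e|\ne1\}$ is a forest, since otherwise we could push a small amount of flow in either direction around a cycle of $F$. The nonintegral links of a circulation, if there are any, contain a cycle, so $f$ is integral. As the point is fractional, $f_e=0$ on one of the two edges.

The links with even $f_e$ form a $T$-join contained in $F$, and hence an $s$–$t$ path. This path contains one of the two edges, so it contains both connecting arcs. By conservation these arcs have a common value, which is at least 2. Assign this value to $e^*$.

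Now $f-\mathbf 1$ is a nonnegative flow of value one from $s$ to $t$ in $D'$, and its support contains $e^*$. The support is a forest, because $e^*$ replaces a path of $F$. A unit $s$–$t$ flow supported on a forest is a single directed path, which proves the claim. □

## 6 Open problems

We have not determined the worst gap of the odd-cut relaxation, which lies between $6/5$ and $1.392$. A natural next target is $4/3$. In the proof of Theorem 4.2.1, take $\varphi=f$ and $|q_e|\le\min\{1,2(y_e-1)\}$. The first circulation alone then gives the factor $4/3$, except on the edges in Cases 2 and 3. These cases can be avoided when $f$ is half-integral on the edges.

For the flow relaxation, the coefficient of $1/\lambda$ in the worst gap is asymptotically between 2 and 4, and its value remains open. It would also be useful to replace Lemma 3.3.1 by a fast procedure, or to obtain a ratio below $3/2$ by a primal-dual algorithm, as suggested in [18].
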